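# Customized proximal algorithms for separable saddle-point problems: the randomized complexity of every coupling matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how well the structure of a separable saddle-point problem can be exploited when the coupling matrix is known and the convex functions, which have bounded domains, are accessed through proximal subproblems. Suppose that t parallel rounds are available, and that the j-th subproblem may be solved T_j times in expectation, with T_j ≥ 2 + 2 ln t. For every coupling matrix and every block partition, we show that the dimension-free minimax error is Γ/t + Λ(T) up to universal constants. Here Γ is a Grothendieck-type norm of the matrix and Λ(T) is an explicit square-function norm. The lower bound holds for matrix variables with sufficiently many columns, and it covers all randomized algorithms, including those which choose the subproblems adaptively. The upper bound holds in every dimension and is attained by a randomized proximal algorithm with a customized diagonal metric. An application to multi-block linearly constrained convex minimization is given.

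**Keywords.** Saddle-point problem, proximal point algorithm, customized algorithms, randomized splitting, lower complexity bounds, Grothendieck norm.

## 1 Introduction

Let $A\in\Re^{m\times n}$ be nonzero and let $d\ge1$. The variables $x\in\Re^{n\times d}$ and $y\in\Re^{m\times d}$ carry the Frobenius inner product, so that $d=1$ is the usual vector case. Put $w=(x,y)$ and $l=n+m$. Partition the rows of $w$ into blocks $w_1,\dots,w_K$ of arbitrary sizes. The blocks with $j\in\mathcal P$ form $x$, and those with $j\in\mathcal D$ form $y$. We consider the saddle-point problem

$$\min_x\max_y\ \mathcal L(x,y):=\sum_{j\in\mathcal P}\theta_j(w_j)-\langle y,Ax\rangle-\sum_{j\in\mathcal D}\theta_j(w_j).\tag{1.1}$$

Each $\theta_j$ is a closed proper convex function whose domain lies in the ball $\{\|w_j\|\le\rho_j\}$, where $\rho_j>0$. Let $\mathcal B$ be the product of these balls, and set

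$$\theta(w)=\sum_{j=1}^K\theta_j(w_j),\qquad F=\begin{pmatrix}0&-A^T\\A&0\end{pmatrix}=(F_{ij})_{i,j=1}^K .$$

Then (1.1) is the mixed variational inequality (MVI)

$$\theta(w)-\theta(w^*)+\langle w-w^*,Fw^*\rangle\ge0,\quad\forall\,w\in\mathcal B.\tag{1.2}$$

Gu, He and Yuan [9] showed that the metric of the proximal point algorithm (PPA) can be customized so that an MVI of this kind splits into subproblems, each involving a single $\theta_j$. They proved an $O(1/t)$ rate for all the resulting methods at once. Their aim was to make full use of the structure of the model. This leaves open a basic question: for a given structure, what is the best that any algorithm can do? Earlier work answers parts of it.

1). For deterministic algorithms, Pock and Chambolle [17] proposed diagonal metrics computed from the entries of $A$. Ouyang and Xu [15] showed that the order $1/t$ is optimal for first-order methods, using a specially constructed matrix. Exactly optimal methods are known for composite minimization [11] and for linear-span accelerations of the linearized alternating direction method [7]. These results do not determine the difficulty of a given matrix with many blocks.

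2). Randomized primal-dual methods solve only some of the subproblems at each iteration, see e.g. [1, 6, 19]. For finite sums, sharper bounds are obtained by nonuniform sampling [12], and mini-batches reduce the number of rounds [3].

3). Woodworth and Srebro [20] proved lower bounds for randomized algorithms with proximal oracles. Related lower bounds are given in [10, 21]. These works concern finite sums, whose terms all share one variable.

To our knowledge, no matching bounds are available for a general coupling matrix. We show that the answer depends on two quantities. For $T=(T_1,\dots,T_K)>0$, let

$$\Gamma=\max_{w\in\mathcal B}\ \langle y,Ax\rangle,\qquad
\Lambda(T)=\max_{w\in\mathcal B}\ \sum_{i=1}^K\rho_i\Big(\sum_{j=1}^K\frac{\|F_{ij}w_j\|^2}{T_j^2}\Big)^{1/2}.\tag{1.3}$$

In (1.3) the matrix $w$ always has $l$ columns, so neither quantity depends on $d$. Both are concave maximization problems in the Gram matrix $ww^T$.

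Suppose that every block is a single row. Then $\Gamma$ is the semidefinite program in Grothendieck's inequality (see [4, 16]) for the matrix $A$ scaled by the radii, and

$$\Lambda(T)=\sum_i\rho_i\Big(\sum_j\rho_j^2F_{ij}^2/T_j^2\Big)^{1/2}.\tag{1.4}$$

Calls, rounds, the duality gap Gap and the objective error Err ≤ Gap are defined in Section 2. Our main result is the following.

**Theorem 1.1.** *Let $A$, the partition, the radii and positive integers $t,T_1,\dots,T_K$ be given.*

*(a) For every $d$, Algorithm 3.1 with a suitable metric uses $t$ rounds and at most $T_j+1+\ln t$ expected calls to block $j$. On every instance of (1.1), its output satisfies*
$$\mathbb E\,\mathrm{Gap}\le 9\Gamma/t+16\Lambda(T).$$
*This part also holds for real $T_j>0$.*

*(b) There is a number $d_0$, depending only on the given data, such that the following holds for $d\ge d_0$. Suppose that a randomized algorithm uses, on every instance, at most $t$ rounds and at most $T_j$ expected calls to each block $j$. Then on some instance*
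$$\mathbb E\,\mathrm{Err}\ge\max\{\Gamma/(t+3),\ \Lambda(T)/17\}.$$

*Consequently, if $T_j\ge2+2\ln t$ for all $j$ and $d\ge d_0$, the minimax values of $\mathbb E\,\mathrm{Err}$ and $\mathbb E\,\mathrm{Gap}$ both lie between $\frac1{21}(\Gamma/t+\Lambda(T))$ and $32(\Gamma/t+\Lambda(T))$.*

The last assertion follows by applying (a) to $T/2$. In (b) the algorithm knows $A$ and may factorize it at no cost. In this setting, therefore, no other metric, relaxation or order of the subproblems can improve on a customized diagonal metric by more than a universal factor.

Section 2 defines the class of algorithms. Sections 3–5 present the new algorithm, its metric and its convergence rate. Section 6 proves the lower bound. Section 7 treats the total cost and linearly constrained problems, and Section 8 concludes.

## 2 Preliminaries

### 2.1 Two measures of accuracy

Let $P(x)=\max_y\mathcal L(x,y)$. For $\bar w=(\bar x,\bar y)$ we define

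$$\mathrm{Err}=P(\bar x)-\min P,\qquad
\mathrm{Gap}=\sup_{w\in\operatorname{dom}\theta}\{\theta(\bar w)-\theta(w)-\langle F\bar w,w\rangle\}.$$

Since $F$ is skew-symmetric, Gap is the accuracy measure of [9] for the MVI (1.2). It equals $P(\bar x)-\min_x\mathcal L(x,\bar y)$. Hence $0\le\mathrm{Err}\le\mathrm{Gap}$.

### 2.2 The class of algorithms

An *instance* is a choice of $\theta_1,\dots,\theta_K$. An algorithm knows $A$, the partition, the radii and $d$.

A *call* to block $j$ specifies a strongly convex quadratic function $\psi$. It returns
$$u=\operatorname{Argmin}\{\theta_j+\psi\}$$
and the value $\theta_j(u)$. This includes proximal subproblems in an arbitrary metric. A *round* is a finite nonempty list of calls that are submitted together.

The calls in each round, the decision to stop and the output are arbitrary measurable functions of a random seed and of the answers in earlier rounds. Memory and all other computations are free. We may assume that the output lies in $\mathcal B$, because projecting onto $\mathcal B$ increases neither Err nor Gap.

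## 3 A randomized customized algorithm

Let $Q=\operatorname{diag}(r_1I,\dots,r_KI)$ with $r_j>0$, and write $\|w\|_Q^2=\sum_jr_j\|w_j\|^2$. We use the relaxation factors

$$\gamma_j^k=\min\{k,\ \max\{1,t/T_j\}\}.$$

**Algorithm 3.1. A randomized customized proximal algorithm for (1.1)**

Set $w^0=\hat w^0=s^0=0$. For $k=1,\dots,t$, perform the following steps.

1. **Proximal step**: select each block $j$ independently with probability $1/\gamma_j^k$. For each selected block, compute
$$\tilde w_j^k=\operatorname*{Argmin}_u\Big\{k\theta_j(u)+\big\langle[F(s^{k-1}+\hat w^{k-1})]_j,u\big\rangle+\frac{r_j}2\big\|u+\tfrac18w_j^{k-1}\big\|^2\Big\}\tag{3.1}$$
and set $w_j^k=\tilde w_j^k$. For the other blocks, set $w_j^k=w_j^{k-1}$.

2. **Relaxation step**: set
$$\hat w_j^k=w_j^{k-1}+\gamma_j^k(w_j^k-w_j^{k-1}),\qquad s^k=s^{k-1}+\hat w^k.\tag{3.2}$$

Output $\bar w=s^t/t$.

Each iteration is one round. Since $1/\gamma_j^k\le1/k+T_j/t$, the expected number of calls to block $j$ is at most $T_j+1+\ln t$.

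**A requirement on the metric.** For all $w$,

$$\|Fw\|_{Q^{-1}}^2\le\frac1{16}\|w\|_Q^2,\qquad
\sum_{i,j}\frac{t^2}{T_j^2}\,\frac{\|F_{ij}w_j\|^2}{r_i}\le\frac1{196}\|w\|_Q^2.\tag{3.3}$$

Both inequalities are sums over the columns of $w$, so their validity does not depend on $d$.

**Remark 3.1.** Formula (3.1) defines $\tilde w_j^k$ for every block, whether or not it is selected, and it does not require $\tilde w_j^{k-1}$ to have been computed. We can therefore analyze the full sequence $\{\tilde w^k\}$ while computing only a sample of it. This is why the rounds and the calls appear in separate terms of the final bound.

**Remark 3.2.** The algorithm combines several known ideas. These are dual averaging [14], an optimistic prediction [18], and variance reduction with a regularizing reference point [2, 5]. The representation of over-relaxed iterates as convex combinations in Lemma 5.1 follows an idea of [8].

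**Remark 3.3.** With $\Delta^k=w^k-w^{k-1}$, we have
$$s_j^k-kw_j^k=s_j^{k-1}-(k-1)w_j^{k-1}+(\gamma_j^k-k)\Delta_j^k.$$
Thus the linear term in (3.1) can be maintained with one multiplication by a block column of $F$ per call.

## 4 Customizing the metric

We now find a metric which satisfies (3.3) and for which $\sum_jr_j\rho_j^2$ is small. The next lemma is a factorization argument of a type familiar from Grothendieck's theory [16].

**Lemma 4.1.** *Let $H_1,\dots,H_K$ be positive semi-definite $l\times l$ matrices, and let*
$$U=\max_{w\in\mathcal B}\sum_i\rho_i\langle w,H_iw\rangle^{1/2},$$
*where $w$ has $l$ columns. For every $\delta>0$ there are $\alpha_1,\dots,\alpha_K>0$ such that*
$$\sum_j\alpha_j\rho_j^2\le2U+\delta\qquad\text{and}\qquad\sum_iH_i/\alpha_i\preceq\operatorname{diag}(\alpha_1I,\dots,\alpha_KI).$$

*Proof.* The matrices $ww^T$ with $w\in\mathcal B$ form the compact convex set
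$$\mathcal Z=\{Z\succeq0:\operatorname{tr}Z_{jj}\le\rho_j^2\text{ for all }j\}.$$
For $\tau>0$, let $Z^*$ maximize $\sum_i\rho_i(\langle H_i,Z\rangle+\tau^2)^{1/2}$ over $\mathcal Z$. Put $\alpha_i'=(\langle H_i,Z^*\rangle+\tau^2)^{1/2}/\rho_i$ and $H=\sum_iH_i/\alpha_i'$. Then

$$\langle H,Z^*\rangle\le\sum_i\alpha_i'\rho_i^2\le U+\tau\sum_i\rho_i .$$

By the first-order optimality condition, $Z^*$ also maximizes $\langle H,Z\rangle$ over $\mathcal Z$. This semidefinite program is strictly feasible. Its dual therefore provides $\alpha_j''\ge0$ with $\operatorname{diag}(\alpha_j''I)\succeq H$ and $\sum_j\alpha_j''\rho_j^2=\langle H,Z^*\rangle$. It remains to take $\alpha=\alpha'+\alpha''$ with $\tau$ small. □

**Theorem 4.2.** *For every $\delta>0$ there is a metric $Q$ which satisfies (3.3) and*
$$\sum_jr_j\rho_j^2\le16\Gamma+28\,t\Lambda(T)+\delta .$$

*Proof.* First apply Lemma 4.1 with $\langle w,H_iw\rangle=\|(Fw)_i\|^2$, and call the result $\alpha$. In this case
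$$U=\max_{w,w'\in\mathcal B}\langle w',Fw\rangle=2\Gamma.$$
Apply it again with $\langle w,H_iw\rangle=\sum_j\|F_{ij}w_j\|^2/T_j^2$, and call the result $\beta$. In this case $U=\Lambda(T)$.

Set $r_j=4\alpha_j+14t\beta_j$. The two left-hand sides in (3.3) are at most $\frac14\sum_j\alpha_j\|w_j\|^2$ and $\frac t{14}\sum_j\beta_j\|w_j\|^2$, respectively. This gives (3.3). The bound on $\sum_jr_j\rho_j^2$ follows by taking small tolerances in Lemma 4.1. □

## 5 The O(1/t) convergence rate

Let $\mathbb E_k$ denote the expectation conditional on the first $k-1$ iterations. These iterations determine all blocks of $\tilde w^k$. We set $\tilde w^0=0$ and

$$\Delta^k=w^k-w^{k-1},\qquad z^k=\tilde w^k-\tilde w^{k-1},\qquad\zeta^k=\hat w^k-\tilde w^k .$$

We first collect the properties of the relaxation step.

**Lemma 5.1.** *Under (3.3), we have $\mathbb E_k\zeta^k=0$ and*
$$\mathbb E_k\|F\zeta^k\|_{Q^{-1}}^2\le\tfrac1{196}\mathbb E_k\|\Delta^k\|_Q^2.\tag{5.1}$$
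*Moreover, $\bar w\in\operatorname{dom}\theta$ and*
$$t\,\mathbb E\theta(\bar w)\le\sum_{k=1}^t\mathbb E\theta(\tilde w^k).\tag{5.2}$$

*Proof.* We have $\mathbb E_k[\gamma_j^k\Delta_j^k]=\tilde w_j^k-w_j^{k-1}$, and so $\zeta_j^k=\gamma_j^k(\Delta_j^k-\mathbb E_k\Delta_j^k)$. These blocks are conditionally independent and have mean zero. If $\gamma_j^k=1$, then $\zeta_j^k=0$. Otherwise $\gamma_j^k\le t/T_j$. Therefore

$$\mathbb E_k\|F\zeta^k\|_{Q^{-1}}^2=\sum_{i,j}\frac{\mathbb E_k\|F_{ij}\zeta_j^k\|^2}{r_i}\le\mathbb E_k\sum_{i,j}\frac{t^2}{T_j^2}\frac{\|F_{ij}\Delta_j^k\|^2}{r_i},$$

and (5.1) follows from (3.3).

Since $\gamma_j^1=1$, (3.2) gives $t\bar w_j=\sum_{k=1}^t\mu_j^kw_j^k$, where $\mu_j^t=\gamma_j^t$ and $\mu_j^k=\gamma_j^k-\gamma_j^{k+1}+1$ for $k<t$. These weights are nonnegative and sum to $t$. Also, $w_j^k\in\operatorname{dom}\theta_j$ for $k\ge1$. By convexity,

$$t\theta_j(\bar w_j)\le\sum_{k=1}^t\mu_j^k\theta_j(w_j^k)=\theta_j(w_j^1)+\sum_{k=2}^t\big[\gamma_j^k\theta_j(w_j^k)-(\gamma_j^k-1)\theta_j(w_j^{k-1})\big].\tag{5.3}$$

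The conditional expectation of the $k$-th term on the right is $\theta_j(\tilde w_j^k)$. This proves (5.2). □

The next inequality holds for every realization of the algorithm. Put $h^k=Fs^k+\frac18Qw^k$, $e^0=0$, and
$$e^k=F(\hat w^k-\hat w^{k-1})+\tfrac18Q\Delta^k\quad(k\ge1).$$

**Lemma 5.2.** *For all $w\in\operatorname{dom}\theta$,*
$$\sum_{k=1}^t\theta(\tilde w^k)-t\theta(w)-\langle h^t,w\rangle\le\frac12\|w\|_Q^2+\sum_{k=1}^t\Big[\|e^k\|_{Q^{-1}}^2-\frac14\|z^k\|_Q^2-\langle h^k-h^{k-1},\tilde w^k\rangle\Big].\tag{5.4}$$

*Proof.* By (3.1), $\tilde w^k$ minimizes
$$\Phi_k(w)=k\theta(w)+\langle h^k-e^k,w\rangle+\tfrac12\|w\|_Q^2.$$
This also holds for $k=0$, with $\Phi_0=\frac12\|\cdot\|_Q^2$. Strong convexity of $\Phi_{k-1}$ gives

$$\Phi_k(\tilde w^k)\ge\Phi_{k-1}(\tilde w^{k-1})+\tfrac12\|z^k\|_Q^2+\theta(\tilde w^k)+\langle h^k-h^{k-1}-e^k+e^{k-1},\tilde w^k\rangle .$$

With $z^{t+1}:=w-\tilde w^t$, we also have $\Phi_t(w)\ge\Phi_t(\tilde w^t)+\frac12\|z^{t+1}\|_Q^2$. Adding these inequalities and summing the terms in $e^k$ by parts, we obtain

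$$t\theta(w)+\langle h^t,w\rangle+\tfrac12\|w\|_Q^2\ge\sum_{k=1}^t\big[\theta(\tilde w^k)+\langle h^k-h^{k-1},\tilde w^k\rangle+\langle e^k,z^{k+1}\rangle\big]+\tfrac12\sum_{k=1}^{t+1}\|z^k\|_Q^2 .$$

The assertion now follows from $\langle e^k,z^{k+1}\rangle\ge-\|e^k\|_{Q^{-1}}^2-\frac14\|z^{k+1}\|_Q^2$. □

**Theorem 5.3.** *Under (3.3), the output of Algorithm 3.1 satisfies*
$$\mathbb E\,\mathrm{Gap}\le\frac9{16t}\sum_jr_j\rho_j^2 .$$

*Proof.* We have
$$\langle h^t,w\rangle\le t\langle F\bar w,w\rangle+\tfrac1{16}\|w^t\|_Q^2+\tfrac1{16}\|w\|_Q^2.$$
We substitute this into (5.4) and take the supremum over $w$. Then we take expectations and use (5.2). The result is

$$t\,\mathbb E\,\mathrm{Gap}\le\frac9{16}\sum_jr_j\rho_j^2+\frac1{16}\mathbb E\|w^t\|_Q^2+\sum_{k=1}^t\mathbb E\Big[\|e^k\|_{Q^{-1}}^2-\frac14\|z^k\|_Q^2-\langle h^k-h^{k-1},\tilde w^k\rangle\Big].\tag{5.5}$$

By skew-symmetry, $\mathbb E_k\langle F\hat w^k,\tilde w^k\rangle=\langle F\tilde w^k,\tilde w^k\rangle=0$. Furthermore, $\tilde w_j^k=w_j^k$ whenever $\Delta_j^k\ne0$. Hence

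$$\sum_k\mathbb E\langle h^k-h^{k-1},\tilde w^k\rangle=\frac18\sum_k\mathbb E\langle Q\Delta^k,w^k\rangle=\frac1{16}\mathbb E\|w^t\|_Q^2+\frac1{16}\sum_k\mathbb E\|\Delta^k\|_Q^2.\tag{5.6}$$

Next, $\hat w^k-\hat w^{k-1}=(z^k-\zeta^{k-1})+\zeta^k$. The first summand is determined by the first $k-1$ iterations, and the second has conditional mean zero. Thus

$$\mathbb E\|e^k\|_{Q^{-1}}^2\le\mathbb E\Big[\tfrac1{32}\|\Delta^k\|_Q^2+4\|Fz^k\|_{Q^{-1}}^2+4\|F\zeta^{k-1}\|_{Q^{-1}}^2+2\|F\zeta^k\|_{Q^{-1}}^2\Big].$$

By (3.3), (5.1) and $\zeta^0=0$, it follows that

$$\sum_k\mathbb E\|e^k\|_{Q^{-1}}^2\le\frac14\sum_k\mathbb E\|z^k\|_Q^2+\Big(\frac1{32}+\frac6{196}\Big)\sum_k\mathbb E\|\Delta^k\|_Q^2.\tag{5.7}$$

Since $\frac1{32}+\frac6{196}<\frac1{16}$, substituting (5.6) and (5.7) into (5.5) completes the proof. □

Theorems 4.2 and 5.3 give $\mathbb E\,\mathrm{Gap}\le9\Gamma/t+\frac{63}4\Lambda(T)+\delta$. Because $\Lambda(T)>0$, this proves Theorem 1.1(a).

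## 6 The lower bound

The hard instances are sums of *chains*, whose directions can only be discovered one after another. Maxima of affine functions in hidden directions are due to Nemirovski [13]. Independent chains in random orthogonal subspaces were used against proximal oracles in [20]. Here the matrix is given, so the chains have to be built from it.

### 6.1 The hard instances

For a vector $a\in\Re^l$, partitioned in the same way as $w$, define

$$\pi_j(a)=-a_j^T(Fa)_j,\qquad J^\pm(a)=\{j:\pm\pi_j(a)>0\},\qquad V(a)=\sum_{j\in\mathcal P}\max\{\pi_j(a),0\}.$$

Note that $\sum_j\pi_j(a)=0$. Let $a'$ be obtained from $a$ by changing the sign of its dual blocks. Then $\pi_j(a')=-\pi_j(a)$ for every $j$.

A chain is specified by a vector $a$, an even length $N\ge2$, a tolerance $\eta>0$ and orthonormal vectors $v_1,\dots,v_N\in\Re^d$. Let $b^k=a'/\sqrt N$ for odd $k$, and $b^k=a/\sqrt N$ for even $k$. Put

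$$g^k=-Fb^k,\qquad W=\sum_{k=1}^Nb^kv_k^T,\qquad G^{k}=\sum_{i=1}^kg^iv_i^T,\qquad G=G^N=-FW .$$

Let $\nu_j=\max\{\pi_j(a),0\}/N$. Let $I_j\subseteq\{0,\dots,N-1\}$ consist of the odd indices if $\pi_j(a)>0$, the even indices if $\pi_j(a)<0$, and all indices if $\pi_j(a)=0$. The chain contributes to block $j$ the convex function

$$\varphi_j(u)=\max\Big\{\max_{k\in I_j}\big(\langle G_j^k,u\rangle-k\eta\big),\ \ \langle G_j,u\rangle-\nu_j-N\eta\Big\}.\tag{6.1}$$

We index its affine pieces by $k\in I_j\cup\{N\}$. A direction $v_k$ is called *negligible* at a point $u$ of block $j$ if $|(g_j^k)^Tuv_k|\le\eta$.

**Lemma 6.1.** *The function (6.1) has the following properties.*

*(i) $\varphi_j(W_j)\le-\nu_j$, and $\varphi_j(u)\ge\langle G_j,u\rangle-\nu_j-N\eta$ for all $u$.*

*(ii) If $v_N$ is negligible at $u$, then $\varphi_j(u)\ge\langle G_j,u\rangle-N\eta$.*

*(iii) Let $k\in I_j\cup\{N\}$. If $v_{k+1},\dots,v_N$ are negligible at $u$, then deleting the pieces with index larger than $k$ does not change $\varphi_j(u)$.*

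*Proof.* The inner product $\langle G_j^k,W_j\rangle$ equals $-\pi_j(a)/N$ for odd $k$ and $0$ for even $k$. Thus it equals $-\nu_j$ for $k\in I_j$, and $0$ for $k=N$. This gives the first part of (i). The second part is immediate from (6.1).

If $\nu_j=0$, then (ii) follows from (i). Otherwise $N-1\in I_j$, and the piece with this index gives (ii).

Under the hypothesis of (iii), we have $\langle G_j^{k'}-G_j^k,u\rangle\le(k'-k)\eta$ for all $k'>k$. Hence no later piece exceeds the $k$-th piece at $u$. □

A finite family $\{a^c\}\subset\Re^l$ is called *admissible* if

$$\sum_c\|a_j^c\|^2\le\rho_j^2\quad\text{for all }j.\tag{6.2}$$

Given such a family and even lengths $N_c$, let $M=\sum_cN_c$. We draw a uniformly distributed orthonormal system of $M$ vectors $v_k^c\in\Re^d$, and define the random instance

$$\theta_j(u)=\sum_c\varphi_j^c(u)\ \text{ if }\|u\|\le\rho_j,\qquad\theta_j(u)=+\infty\ \text{ otherwise}.\tag{6.3}$$

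**Lemma 6.2.** *Let $\bar w\in\mathcal B$. Let $\mathcal U$ be a set of chains whose last directions are negligible at $\bar w_j$ for all $j\in\mathcal P$. Then*
$$\mathrm{Err}\ge\sum_{c\in\mathcal U}V(a^c)/N_c-KM\eta .$$

*Proof.* Let $(X,Y)=\sum_cW^c$. This point belongs to $\mathcal B$ by (6.2). By orthogonality, $\varphi_j^c$ has the same value at its $j$-th block as at $W_j^c$. Moreover, $\sum_cG^c=(A^TY,-AX)$.

Let $\nu_{\mathcal P}$ and $\nu_{\mathcal D}$ be the sums of the $\nu_j^c$ over all chains and over the primal and dual blocks, respectively. Lemma 6.1(i) gives

$$\min P\le\max_y\mathcal L(X,y)\le-\nu_{\mathcal P}+\nu_{\mathcal D}+|\mathcal D|M\eta .$$

Lemma 6.1(i) and (ii) give

$$P(\bar x)\ge\mathcal L(\bar x,Y)\ge\sum_{c\in\mathcal U}\sum_{j\in\mathcal P}\nu_j^c-\nu_{\mathcal P}+\nu_{\mathcal D}-|\mathcal P|M\eta .$$

Subtracting proves the lemma. □

### 6.2 The progress of an arbitrary algorithm

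A run of an algorithm is called *short for the chain $c$* if at least one of the following holds:

- it has fewer than $N_c$ rounds;
- it makes fewer than $N_c/2$ calls to blocks in $J^+(a^c)$;
- it makes fewer than $N_c/2$ calls to blocks in $J^-(a^c)$.

**Theorem 6.3.** *Let an admissible family, even lengths $N_c$ and numbers $S,\delta>0$ be given. There are $\eta>0$ and $d_0$ with the following property. If $d\ge d_0$ and an algorithm makes at most $S$ expected calls on each instance of the form (6.3), then*
$$\mathbb E\,\mathrm{Err}\ge\sum_c\frac{V(a^c)}{N_c}\,\mathbb P(\text{the run is short for }c)-\delta.\tag{6.4}$$
*The expectation and the probabilities refer to both the seed and the random instance.*

*Proof.* We compare the true run with an idealized run which uses the same seed.

*The idealized run.* It keeps a counter $\kappa_c$ for each chain, initially zero. For a call to block $j$, let $k(j,c)$ be the smallest element of $I_j^c\cup\{N_c\}$ which is at least $\kappa_c$. The call is answered using the function $\theta_j'\le\theta_j$ obtained by deleting, from every $\varphi_j^c$, the pieces with index larger than $k(j,c)$. At the end of the round, $\kappa_c$ is replaced by the largest $k(j,c)$ over the blocks that were called. We abort the idealized run if a round would bring the total number of calls above a number $S'$, to be chosen below.

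A counter increases by at most one in each round. It can pass from an even to an odd value only through a call to $J^+(a^c)$. It can pass from an odd to an even value only through a call to $J^-(a^c)$. Thus a run which is short for $c$ ends with $\kappa_c<N_c$.

*Hidden directions are negligible.* We call an answer *bad* if some $v_k^c$ with $k>k(j,c)$ is not negligible at it. We call a block of the output bad if some $v_k^c$ with $k>\kappa_c$ is not negligible at it.

Consider a particular call, and let $\mathcal K=\{(c,k):k\le k(j,c)\}$. This set contains the indices of all directions used in earlier rounds. For any fixed set $\mathcal K_0$, both the event $\{\mathcal K=\mathcal K_0\}$ and the answer $u$ on this event are therefore determined by the seed and the directions indexed by $\mathcal K_0$.

Conditionally on these, each remaining direction $v$ is uniform on the unit sphere of a subspace of dimension at least $d-M$. Hence the conditional expectation of $\|uv\|^2$ is at most $\rho_j^2/(d-M)$. By Markov's inequality and a union bound, the answer is bad with probability at most $C_1/(d-M)$. Here $C_1$ depends on the chains, the radii and $\eta$, but not on $d$ or the algorithm.

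The same argument applies to the output. So the probability that anything is bad is at most $(S'+K)C_1/(d-M)$.

*Comparison of the runs.* If an answer $u$ is not bad, then $\theta_j(u)=\theta_j'(u)$ by Lemma 6.1(iii). Since $\theta_j\ge\theta_j'$, the point $u$ is also the unique minimizer of $\theta_j+\psi$. By induction over the rounds, the two runs coincide whenever nothing is bad and the true run makes at most $S'$ calls. The complement of this event has probability at most

$$p=S/S'+(S'+K)C_1/(d-M).$$

On the event, Lemma 6.2 applies with $\mathcal U$ equal to the set of chains for which the run is short. Off the event, $\mathrm{Err}\ge0$. This proves (6.4) with $\delta$ replaced by $KM\eta+p\sum_cV(a^c)/N_c$. We now choose $\eta$ small, then $S'$ large, and finally $d_0$ large. □

### 6.3 Customizing the chains

We call $a$ a *star with centre $j$* if $J^+(a)=\{j\}$ or $J^-(a)=\{j\}$. A run with fewer than $N/2$ calls to the centre is short for the corresponding chain, however often the other blocks are called. For a family of stars, each with a designated centre, let $V_j$ be the sum of $V(a^c)$ over the stars with centre $j$.

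**Lemma 6.4.** *For every real $T>0$ there is an admissible family of stars with $\sum_jV_j/T_j=\Lambda(T)/2$.*

*Proof.* Let $w$ attain the maximum defining $\Lambda(T)$, and put
$$\lambda_i=\Big(\sum_j\|F_{ij}w_j\|^2/T_j^2\Big)^{1/2}.$$
Let $\xi_i=\rho_i/\lambda_i$ if $\lambda_i>0$, and $\xi_i=0$ otherwise. For each block $j$ and each column $u$ of $w_j$, define a vector $a$ by

$$a_j=\pm\frac u{\sqrt2},\qquad a_i=\frac{\xi_iF_{ij}u}{\sqrt2\,T_j}\quad(i\ne j).$$

The sign is $+$ for $j\in\mathcal P$ and $-$ for $j\in\mathcal D$.

We have $F_{ii'}=0$ whenever $i$ and $i'$ are both primal or both dual. In particular, all blocks of $a$ on the same side as $j$, other than $a_j$, vanish. It follows that

$$\pi_i(a)=\mp\frac{\xi_i\|F_{ij}u\|^2}{2T_j}\quad(i\ne j),\qquad\pi_j(a)=-\sum_{i\ne j}\pi_i(a).$$

For either sign, $V(a)=\sum_i\xi_i\|F_{ij}u\|^2/(2T_j)$. We discard the vectors with $V(a)=0$. Each remaining vector is a star with centre $j$.

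The family is admissible, because
$$\sum_c\|a_i^c\|^2\le\tfrac12\|w_i\|^2+\tfrac12\xi_i^2\lambda_i^2\le\rho_i^2.$$
Finally, $\sum_jV_j/T_j=\frac12\sum_i\xi_i\lambda_i^2=\frac12\Lambda(T)$. □

*Proof of Theorem 1.1(b).* We apply Theorem 6.3 twice, with $S=\sum_jT_j$.

First, let the $a^c$ be the columns of a maximizer $(x,y)$ in the definition of $\Gamma$. This family is admissible, and
$$\sum_cV(a^c)\ge\sum_c\sum_{j\in\mathcal P}\pi_j(a^c)=\langle y,Ax\rangle=\Gamma.$$
Let every $N_c$ be the even number in $\{t+1,t+2\}$. Every run is then short for every chain, so $\mathbb E\,\mathrm{Err}\ge\Gamma/(t+2)-\delta$.

Second, take the family of Lemma 6.4, and give the length $4T_j$ to the stars with centre $j$. By Markov's inequality, block $j$ receives fewer than $2T_j$ calls with probability at least $1/2$. Hence

$$\mathbb E\,\mathrm{Err}\ge\sum_j\frac{V_j}{8T_j}-\delta=\frac{\Lambda(T)}{16}-\delta .$$

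In each case, some realization of (6.3) has an expected error at least as large as the average. Since $\Gamma$ and $\Lambda(T)$ are positive, a sufficiently small $\delta$ gives the assertion. □

## 7 Applications

### 7.1 The total cost of the subproblems

Suppose that a call to block $j$ has the price $\omega_j>0$, and define

$$\Lambda^*=\inf\Big\{\Lambda(T):T>0,\ \sum_j\omega_jT_j=1\Big\}>0 .$$

An algorithm with a total budget may distribute it differently on different instances. So a lower bound in terms of $\Lambda^*$ does not follow directly from Theorem 1.1(b), and we need one more argument.

**Theorem 7.1.** *For every $d$, $t$ and $C>0$, Algorithm 3.1 with suitable parameters attains*
$$\mathbb E\,\mathrm{Gap}\le9\Gamma/t+17\Lambda^*/C$$
*in $t$ rounds, at an expected cost of at most $C+(1+\ln t)\sum_j\omega_j$.*

*Conversely, let $C$ be sufficiently large, let $t$ be arbitrary, and let $d$ be sufficiently large in terms of these data. Suppose that an algorithm uses at most $t$ rounds and has expected cost at most $C$ on every instance. Then on some instance*
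$$\mathbb E\,\mathrm{Err}\ge\max\{\Gamma/(t+3),\ \Lambda^*/(17C)\}.$$

*Proof.* The function $\Lambda$ is homogeneous of degree $-1$, so the first assertion follows from Theorem 1.1(a). The bound $\Gamma/(t+3)$ is proved as before, with $S=C/\min_j\omega_j$.

The vectors $(V_1,\dots,V_K)$ of admissible families of stars form a set $\mathcal V$, which is bounded by (6.2). This set is convex: given two families and $\alpha\in(0,1)$, multiply them by $\sqrt\alpha$ and $\sqrt{1-\alpha}$ and take their union. By the Cauchy–Schwarz inequality, the minimax theorem applied on the closure of $\mathcal V$, and Lemma 6.4,

$$\sup_{\mathcal V}\Big(\sum_j\sqrt{\omega_jV_j}\Big)^2=\sup_{\mathcal V}\inf_T\sum_j\frac{V_j}{T_j}=\inf_T\sup_{\mathcal V}\sum_j\frac{V_j}{T_j}\ge\frac{\Lambda^*}2 .$$

Here $T$ ranges over the set in the definition of $\Lambda^*$. We fix a family for which $R:=\sum_j\sqrt{\omega_jV_j}$ satisfies $R^2>8\Lambda^*/17$. Below we consider only the centres with $V_j>0$.

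Put $\tau_j=2C\sqrt{V_j/\omega_j}/R$, so that $\sum_j\omega_j\tau_j=2C$. Give the length $2\lceil\tau_j\rceil$ to the stars with centre $j$. Let $C_j$ be the expected number of calls to block $j$ on the random instance, so that $\sum_j\omega_jC_j\le C$. With $q=\min_j\tau_j/\lceil\tau_j\rceil$, Theorem 6.3 and Markov's inequality give

$$\mathbb E\,\mathrm{Err}+\delta\ge q\sum_j\frac{V_j}{2\tau_j}\Big(1-\frac{C_j}{\tau_j}\Big)=\frac{qR^2}{8C^2}\sum_j\omega_j(\tau_j-C_j)\ge\frac{qR^2}{8C}.$$

Since $q\to1$ as $C\to\infty$, the assertion follows by taking $\delta$ small. □

Thus, as $\epsilon\to0$, a dimension-free guarantee of accuracy $\epsilon$ requires $\Theta(\Gamma/\epsilon)$ rounds and a total cost of $\Theta(\Lambda^*/\epsilon)$, with universal constants. A single algorithm attains both.

**Remark 7.2.** When the blocks are single rows, (1.4) shows that $\Lambda^*$ does not depend on the signs of the entries of $A$. The number of rounds does.

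For example, let $A$ be an $n\times n$ matrix with entries $\pm1$, with unit radii and prices. By symmetry and convexity, $\Lambda^*=4n^{5/2}$. For a Hadamard matrix, $\Gamma=n^{3/2}$. The deterministic primal-dual method [9, Algorithm 9.1] then needs $O(n^{5/2}/\epsilon)$ calls, and randomization cannot improve this order. For the all-ones matrix, $\Gamma=n^2$. Any method that makes at least $n$ calls in every round then loses a factor of order $\sqrt n$.

**Remark 7.3.** Theorem 1.1 also applies to vector variables when only bounds $\|A_{ij}\|\le\alpha_{ij}$ on the blocks are prescribed and the block sizes are unrestricted. The quantities (1.3) for such an $A$ are at most those of the scalar matrix $(\alpha_{ij})$. The matrices $(\alpha_{ij}I_d)$ belong to this class, and they give the matching lower bound.

### 7.2 Convex minimization with linear constraints

We now consider the multi-block model of [9],

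$$\min\Big\{\sum_{j=1}^nf_j(x_j)\ \Big|\ \sum_{j=1}^nA_jx_j=b,\ x_j\in\mathcal X_j\Big\},\qquad b\in\Re^d.\tag{7.1}$$

Assume that each $\mathcal X_j$ is nonempty, compact and convex, and that $f_j$ is closed, convex and finite on $\mathcal X_j$. Write $b=\sum_jb_j$, and assume that $\|A_jx_j-b_j\|\le\rho_j$ on $\mathcal X_j$.

As in [9], a call solves $\min\{f_j(x_j)+\frac\beta2\|A_jx_j-a\|^2\mid x_j\in\mathcal X_j\}$ for chosen $a$ and $\beta>0$. For a fixed $\sigma>0$, the error is the suboptimality in the penalty function
$$\sum_jf_j(x_j)+\sigma\Big\|\sum_jA_jx_j-b\Big\|.$$
This penalty is exact when $\sigma$ exceeds the norm of a Lagrange multiplier. Put

$$\varrho=\sum_j\rho_j,\qquad\varrho_T=\Big(\sum_j\rho_j^2/T_j^2\Big)^{1/2}.$$

**Corollary 7.4.** *Let $t,T_1,\dots,T_n$ be positive integers. An expected error of at most $\sigma(25\varrho/t+16\varrho_T)$ is attainable for (7.1) with $t$ rounds and at most $T_j+1+\ln t$ expected calls to block $j$.*

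*Conversely, suppose that $\max_j\rho_j\le\varrho/2$ and that $d$ is sufficiently large. Every algorithm with at most $t$ rounds and at most $T_j$ expected calls to each block $j$ has an expected error of at least*
$$\sigma\max\{\varrho/(4t+12),\ \varrho_T/14\}$$
*on some instance with $A_j=I$ and $b_j=0$.*

*Proof.* Let $\theta_j(u)=\min\{f_j(x_j)\mid x_j\in\mathcal X_j,\ A_jx_j-b_j=u\}$. The penalized problem becomes (1.1) with $A=(1,\dots,1)$ and one dual block. The function of this block is the indicator of the ball of radius $\sigma$, so calls to it are free, and we give it the budget $t$. Then $\Gamma=\sigma\varrho$ and $\Lambda(T)=\sigma\varrho_T+\sigma\varrho/t$.

We average the solutions $x_j$ of the subproblems with the weights $\mu_j^k/t$. The bound (5.3) then holds for $f_j$ at this average as well. So the proof of Theorem 1.1(a) gives the upper bound.

For the lower bound we use only vectors $a=(x,y)$ with $\sum_jx_j=0$. For such a vector, the function (6.1) of the dual block vanishes. Hence (6.3) is an instance of the penalized problem.

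Since $\max_j\rho_j\le\varrho/2$, the blocks can be divided into two groups, each of total radius at least $\varrho/4$. There is therefore an $x$ with $|x_j|\le\rho_j$ whose positive and negative parts both sum to $\varrho/4$. With $y=\sigma$, we get $V(a)=\sigma\varrho/4$. The first argument in the proof of Theorem 1.1(b) now gives the first bound.

For the second bound, define a star with centre $j$ by

$$x_j=\frac{\rho_j}{\sqrt3},\qquad x_i=-\frac{\rho_j\rho_i}{\sqrt3(\varrho-\rho_j)}\quad(i\ne j),\qquad y=\frac{\sigma\rho_j}{T_j\varrho_T}.$$

These $n$ stars form an admissible family, because
$$\sum_j\frac{\rho_j^2}{(\varrho-\rho_j)^2}\le\sum_j\frac{\rho_j}{\varrho-\rho_j}\le2.$$
They satisfy $\sum_jV_j/(8T_j)=\sigma\varrho_T/(8\sqrt3)>\sigma\varrho_T/14$. The second argument in the proof of Theorem 1.1(b) finishes the proof. □

For a given $\sum_jT_j$, the real budgets that minimize $\varrho_T$ are proportional to $\rho_j^{2/3}$. For equal radii $\rho$ and small $\epsilon$, we need $O(n^{3/2}\rho\sigma/\epsilon)$ calls in $O(n\rho\sigma/\epsilon)$ rounds. This number of calls has the order found in [20] for the dual finite-sum problem. A method that calls all the blocks in every round, such as [9, Algorithm 8.1], needs $\Omega(n^2\rho\sigma/\epsilon)$ calls in the worst case.

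## 8 Conclusions

For every coupling matrix, we have determined the dimension-free randomized complexity of the separable saddle-point problem (1.1) up to universal constants, provided that each budget is at least $2+2\ln t$. The number of rounds is governed by $\Gamma$, and the number of subproblems by $\Lambda$. The maximizers in (1.3) generate the hard instances, and the corresponding dual variables generate the customized metric.

Three questions remain open. The constants in Theorem 1.1 are not sharp. Its two bounds are not shown to match for budgets below $2+2\ln t$. Finally, for the model (7.1), our lower bound concerns the worst case over the matrices $A_j$, and a characterization for each given system of constraints is still missing.

## References

[1] A. Alacaoglu, O. Fercoq and V. Cevher, Random extrapolation for primal-dual coordinate descent, International Conference on Machine Learning, 2020.

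[2] A. Alacaoglu and Y. Malitsky, Stochastic variance reduction for variational inequality methods, Conference on Learning Theory, 2022.

[3] Z. Allen-Zhu, Katyusha: the first direct acceleration of stochastic gradient methods, Journal of Machine Learning Research, 18, 2018.

[4] N. Alon and A. Naor, Approximating the cut-norm via Grothendieck's inequality, SIAM Journal on Computing, 35, 2006.

[5] Y. Carmon, Y. Jin, A. Sidford and K. Tian, Variance reduction for matrix games, Advances in Neural Information Processing Systems, 2019.

[6] A. Chambolle, M. J. Ehrhardt, P. Richtárik and C.-B. Schönlieb, Stochastic primal-dual hybrid gradient algorithm with arbitrary sampling and imaging applications, SIAM Journal on Optimization, 28, 2018.

[7] K. Chen, D. Sun, Y. Yuan, G. Zhang and X. Zhao, ADMM fails to achieve an $O(K^{-1})$ ergodic KKT residual bound, arXiv:2608.16610, 2026.

[8] O. Fercoq and P. Richtárik, Accelerated, parallel, and proximal coordinate descent, SIAM Journal on Optimization, 25, 2015.

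[9] G. Gu, B. S. He and X. M. Yuan, Customized proximal point algorithms for linearly constrained convex minimization and saddle-point problems: a uniform approach, manuscript, 2011.

[10] Y. Han, G. Xie and Z. Zhang, Lower complexity bounds of finite-sum optimization problems: the results and construction, Journal of Machine Learning Research, 25, 2024.

[11] U. Jang, S. Das Gupta and E. K. Ryu, Computer-assisted design of accelerated composite optimization methods: OptISTA, arXiv:2305.15704, 2023.

[12] Y. Jin, A. Sidford and K. Tian, Sharper rates for separable minimax and finite sum optimization via primal-dual extragradient methods, Conference on Learning Theory, 2022.

[13] A. Nemirovski, On parallel complexity of nonsmooth convex optimization, Journal of Complexity, 10, 1994.

[14] Y. Nesterov, Primal-dual subgradient methods for convex problems, Mathematical Programming, 120, 2009.

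[15] Y. Ouyang and Y. Xu, Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems, Mathematical Programming, 185, 2021.

[16] G. Pisier, Grothendieck's theorem, past and present, Bulletin of the American Mathematical Society, 49, 2012.

[17] T. Pock and A. Chambolle, Diagonal preconditioning for first order primal-dual algorithms in convex optimization, International Conference on Computer Vision, 2011.

[18] A. Rakhlin and K. Sridharan, Optimization, learning, and games with predictable sequences, Advances in Neural Information Processing Systems, 2013.

[19] C. Song, S. J. Wright and J. Diakonikolas, Variance reduction via primal-dual accelerated dual averaging for nonsmooth convex finite-sums, International Conference on Machine Learning, 2021.

[20] B. Woodworth and N. Srebro, Tight complexity bounds for optimizing composite objectives, Advances in Neural Information Processing Systems, 2016.

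[21] Q. Zhou, Optimal oracle complexity for finite-sum monotone inclusions, arXiv:2610.05038, 2026.
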